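# One Object, Two Quality Grades: Exact Bayesian and Dominant-Strategy Optimal Auctions for Uniform Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Lopomo, and Wang (2010) asked how to auction one object whose quality the seller can choose. Their computations led them to propose an "exclusive buyer mechanism" as an approximate answer. We solve their problem exactly for two grades and any number of independent, possibly nonidentical, buyers whose values are uniform on rectangles. We assume that each cost is at least the lowest value, and below the highest value, of its grade. We also assume one linear inequality on the parameters, which holds whenever the two costs or the two value ranges are equal.

The optimal Bayesian auction ranks buyers by a score built from a one-dimensional system of equations, and its interim allocation is unique. The optimal dominant-strategy auction is a deterministic ascending auction with one price clock per grade. Its prices come from a cubic equation.

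For two or more identical buyers and asymmetric grades, the exclusive buyer mechanism earns strictly less than the ascending auction, which earns strictly less than the Bayesian optimum. In that case, every Bayesian optimum makes some types less likely to win as one of their values rises.

*Subject classifications:* bidding; auctions; linear programming; infinite dimensional.

## 1. Introduction

A seller has one object and can supply it in one of several grades. Each buyer privately knows his value for each grade. With one grade, Myerson (1981) found the optimal auction. Belloni, Lopomo, and Wang (2010) posed the problem with several grades and showed how to approximate it by finite linear programs. For two uniformly valued grades, their solutions resembled an *exclusive buyer mechanism*: a second-price auction whose winner chooses a grade, with a fixed add-on price for the better one. They left open what the optimal auction is, and whether any familiar procedure is exactly optimal. Kushnir and Michelson (2022) studied these questions by simulation.

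The exact solutions known for this model rely on symmetry between grades. Alaei et al. (2013) showed that a second-price auction for the buyer's favorite grade is optimal on the unit cube. Haghpanah and Hartline (2015) extended this to a class of symmetric distributions. In those cases the problem reduces to one dimension. For a single buyer, Pavlov (2011) and Thirumulanathan et al. (2019) solved families of uniform squares and rectangles.

There has also been recent progress on selling several objects to additive buyers. Yao (2017) and Liu et al. (2026) treat two-point values. For values uniform on $[0,1]$, Yin (2026) characterizes the Bayesian optimum through a multidimensional variational problem. That paper proves that dominant strategies earn strictly less, without identifying the dominant-strategy optimum. Okada and Mikami (2026) find the latter for two buyers and two objects, when uniform values are high enough or sale is mandatory.

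**Table 1.** Exact results with competing buyers.

| Environment | Bayesian optimum | Dominant-strategy optimum |
|---|---|---|
| One object, one grade | Myerson | Same auction |
| One object, symmetric grades | Alaei et al.; Haghpanah and Hartline | Same auction |
| Several objects, two-point values | Yao | Yao; Liu et al. |
| Several objects, uniform values | Yin | Okada and Mikami (two buyers) |
| One object, two asymmetric uniform grades | Present paper | Present paper |

We obtain three results, all under Assumption 1 below.

First, we construct the optimal Bayesian auction (Theorem 7). The types who may win are swept out by broken lines with a vertical, a diagonal, and a horizontal piece. Winners on these pieces receive grade 1, a lottery, and grade 2, respectively.

Second, we find the optimal dominant-strategy auction among all randomized mechanisms (Theorem 10). It is an exclusive buyer mechanism whose add-on price moves with the clock. This auction is the marginal revenue mechanism of Alaei et al. (2013), which builds on Bulow and Roberts (1989). What is new is its exact optimality in dominant strategies, even when it is not Bayesian optimal.

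Third, for two or more identical buyers, both optima coincide with an exclusive buyer mechanism if the grades are symmetric. Otherwise all three profits differ (Theorem 11). We know of no earlier setting with continuous multidimensional types in which the two optima differ and both have been found for every number of buyers.

Certifying optimality by a vector field of virtual values is an established method; see Rochet and Choné (1998), Haghpanah and Hartline (2015), and Kolesnikov et al. (2022). Certificates that depend on rivals' reports appear in Zuo (2017) and in Okada and Mikami (2026), who give a winner and a loser a common virtual value. Our contribution is the explicit family of fields in §3, which certifies both auctions.

Section 2 states the model. Sections 3 and 4 present the two auctions. Section 5 compares them and discusses an example. Proofs are in the appendices.

## 2. The Model

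There are $N\ge1$ risk-neutral buyers and two grades. We measure values and payments net of the cost of the grade delivered, so profit is the sum of payments. Types $v^i$ are independent, and $v^i$ is uniform on a rectangle $V^i$. When discussing one buyer we drop the superscript and write
$$V=[a_1,b_1]\times[a_2,b_2],\qquad L_j=b_j-a_j,\qquad a=(a_1,a_2),\qquad e=(1,1).$$

**Assumption 1.** *For each buyer, the grades can be labeled so that*
$$a_1,a_2\le 0<b_2\le b_1\qquad\text{and}\qquad a_2-a_1\le\tfrac34(b_1-b_2).$$

The assumption is in force throughout. For example, let gross values be uniform on $[0,\bar v_1]\times[0,\bar v_2]$, with costs $0\le c_j<\bar v_j$. It then holds if $\bar v_1\ge\bar v_2$ and $c_1-c_2\le\frac37(\bar v_1-\bar v_2)$. This covers every such rectangle with equal costs, and every such square with unequal costs.

A mechanism specifies, at each profile of reports, a payment $m^i$ and a probability $q^i_j\ge0$ that buyer $i$ receives grade $j$, with $\sum_{i,j}q^i_j\le1$. These functions are Borel. Payments are integrable, both ex ante and given the buyer's own report.

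Let $Q^i(v)$ and $U^i(v)$ denote interim allocations and utilities. We always require
$$U^i(v')-U^i(v)\ge Q^i(v)\cdot(v'-v)\quad\text{for all }v,v'\in V^i,\tag{IC}$$
$$U^i(v)\ge0\quad\text{for all }v\in V^i.\tag{IR}$$
Under (IC), $U^i$ is convex, nondecreasing, and Lipschitz, and $Q^i=\nabla U^i$ almost everywhere. Expected profit is $\sum_iE[v^i\cdot Q^i-U^i]$.

Let $OPT_B$ be the supremum of expected profit. Let $OPT_D$ be the supremum over *dominant-strategy* mechanisms, for which (IC) also holds conditional on every profile of rival reports.

## 3. The Optimal Bayesian Auction

We first construct a score for one buyer from an arbitrary positive function $\rho$. Competition will then determine $\rho$. The starting level $s$ is zero in the Bayesian auction, and other levels are used in §4. Put
$$K(s)=3L_1L_2+(s-a_1)(s-a_2).$$

**Definition 2.** Let $s\in[0,b_2]$, and let $\rho:[s,b_2]\to(0,\infty)$ be continuous. The *path from level $s$ with ratio $\rho$* is the following curve $(\xi_1,\xi_2,\lambda_1,\lambda_2)(t)$, $t\ge s$.

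In the *first stage*, $t\le b_2$, set $\lambda_2=t$ and
$$\xi_1(t)=\Big(z^2+2\int_s^t(r-a_1)\rho(r)\,dr\Big)^{1/2},\qquad \xi_2(t)=\frac{K(s)}z+\int_s^t\frac{r-a_1}{\xi_1(r)}\,dr,\tag{1}$$
where $z>0$ is chosen so that $\xi_2(b_2)=2L_2$.

In the *second stage*, $t>b_2$, set $\lambda_2=b_2$, $\xi_2=2L_2$, and $\xi_1=\xi_1(b_2)+t-b_2$.

In both stages, define $\lambda_1\ge s$ by
$$\int_s^{\lambda_1(t)}(\min\{r,b_2\}-a_2)\,dr=\int_s^t\xi_2\,d\xi_1.\tag{2}$$

The path is *regular* if $(\rho-1)(\lambda_2-\lambda_1)\ge0$ throughout the first stage.

The number $z$ exists and is unique, because $\xi_2(b_2)$ decreases strictly from $\infty$ to $0$ as $z$ increases. All four coordinates are continuous and nondecreasing, and are $C^1$ except possibly at $s$ and $b_2$. They satisfy
$$\xi_2\,d\xi_1=(\min\{\lambda_1,b_2\}-a_2)\,d\lambda_1,\qquad \xi_1\,d\xi_2=(\lambda_2-a_1)\,d\lambda_2.\tag{3}$$
In the first stage, $d\xi_1=\rho\,d\xi_2$. Adding the equations in (3) and integrating gives
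$$\xi_1\xi_2=K(\lambda_2)+\int_{\lambda_2}^{\lambda_1}(\min\{r,b_2\}-a_2)\,dr.\tag{4}$$

To place the path in the type space, define
$$p_j=\frac{\xi_j+2a_j+\lambda_j}{3},\qquad d=\frac{\xi_1-\xi_2+2a_1-2a_2}{3},\qquad \gamma_t(\ell)=\frac{\xi(t)+2a+\ell e}{3},$$
$$E_t=\{v\in V:v_1-v_2\ge d(t),\ v_1\le p_1(t)\}\ \cup\ \{v\in V:v_1-v_2\le d(t),\ v_2\le p_2(t)\}.$$
The initial set is the rectangle $Z=E_s=[a_1,p_1(s)]\times[a_2,p_2(s)]$. Let $T$ and $\bar T$ be the times at which $\lambda_1$ reaches $b_2$ and $b_1$.

**Lemma 3.** *A regular path has the following properties.*

*(i) $T\ge b_2$, and $\frac32L_j\le\xi_j\le2L_j$ on $[s,\bar T]$. On $[T,\bar T]$ we have $p_1=(b_1+\lambda_1)/2$ and $E_t=\{v\in V:v_1\le p_1\}$. In particular, $E_{\bar T}=V$.*

*(ii) For $v\notin Z$, let $t=t(v)$ be the first time at which $v\in E_t$. Then $v$ lies on exactly one of these three segments:*

- *the column: $v_1=p_1(t)$ and $v_1-v_2>d(t)$;*
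- *the row: $v_2=p_2(t)$ and $v_1-v_2<d(t)$, in which case $t\le b_2$;*
- *the chord: $v=\gamma_t(\ell)$ with $\ell$ between $\lambda_1(t)$ and $\lambda_2(t)$, in which case $t\le T$.*

Define the *score* $\Lambda(v)$ to be $\lambda_1(t)$, $\lambda_2(t)$, or $\ell$ in these three cases, and $s$ on $Z$. Define a vector of virtual values $\phi(v)$ as follows.

- On a column, $\phi_1=\lambda_1$. The component $\phi_2$ rises affinely from $a_2$ at the bottom of the column to $\min\{\lambda_1,b_2\}$ at its top.
- On a row, $\phi_2=\lambda_2$. The component $\phi_1$ rises affinely from $a_1$ at the left end to $\lambda_2$ at the right end.
- On a chord, $\phi=\Lambda e$.
- On $Z$, $\phi_j=\max\{a_j,\ s-\frac32(p_j(s)-v_j)\}$.

Thus $\max_j\phi_j=\Lambda$ outside $Z$. On $Z$ we have $\max_j\phi_j\le s$ and $\operatorname{div}\phi\le3$.

**Lemma 4.** *For a regular path and any $(Q,U)$ satisfying (IC),*
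$$E[v\cdot Q-U]=E[\phi\cdot Q]-U(a)-E\big[(3-\operatorname{div}\phi)(U-U(a))\mathbf 1_Z\big].\tag{5}$$

Now let $s=0$. Let $P_j(\ell)$ be the value of $p_j$ when $\lambda_j=\ell$. For $\ell\ge0$, with $\bar\ell=\min\{\ell,b_2\}$, set
$$G(\ell)=\min\Big\{1,\ \frac13+\frac{(\bar\ell-a_2)(P_1(\bar\ell)-a_1)+(\bar\ell-a_1)(P_2(\bar\ell)-a_2)}{3L_1L_2}+\frac{\ell-\bar\ell}{2L_1}\Big\}.\tag{6}$$
For every path, regular or not, $G$ is continuous and nondecreasing, with values in $[\frac13,1]$.

**Lemma 5.** *For a regular path from level $0$, $\Pr(\Lambda\le\ell)=G(\ell)$ for all $\ell\ge0$.*

If the highest score wins, buyer $i$ with score $\ell>0$ therefore wins with probability
$$X^i(\ell)=\prod_{k\ne i}G^k(\ell).$$
The equation that determines the ratios is
$$\rho^i(t)=\frac{X^i(\lambda_2^i(t))}{X^i(\lambda_1^i(t))},\qquad 0\le t\le b_2^i.\tag{7}$$

**Lemma 6.** *There are paths from level $0$, one per buyer, that satisfy (7). Such paths are regular. If the buyers are identical, the paths can be chosen identical.*

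Fix such paths. Set $Q=0$ and $U=0$ on $Z$. For $v\notin Z$, with $t=t(v)$, set
$$U(v)=\frac13\int_0^{\Lambda(v)}X(r)\,dr+\frac13\int_0^{t}X(\lambda_1)\,d\xi_1,\tag{8}$$
and define $Q(v)$ as follows.

- On a column, $Q=(X(\lambda_1),0)$.
- On a row, $Q=(0,X(\lambda_2))$.
- On a first-stage chord, $Q$ is the convex combination of these two vectors with $Q_1+Q_2=X(\Lambda)$. If $X(\lambda_1)=X(\lambda_2)$, use the first vector.
- On a second-stage chord, $Q=(X(\lambda_1),\,X(\Lambda)-X(\lambda_1))$.

The *score auction* awards the object to the buyer with the highest positive score, breaking ties by index. A winner who reports $v$ receives grade $j$ with probability $Q_j(v)/X(\Lambda(v))$. He pays $(v\cdot Q(v)-U(v))/X(\Lambda(v))$, and losers pay nothing.

**Theorem 7.** *Under Assumption 1, the score auction satisfies (IC) and (IR) and is optimal. Its profit is*
$$OPT_B=\int_0^\infty\Big(1-\prod_iG^i(\ell)\Big)d\ell.$$
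*Every optimal mechanism has the interim utilities (8) and, almost everywhere, the interim allocations above.*

## 4. The Optimal Dominant-Strategy Auction

For $s\in[0,b_2]$, let $\theta$ be the unique root in $[0,2L_2)$ of
$$\theta\Big(\theta+\frac{2K(s)}{2L_2-\theta}\Big)=(b_2-a_1)^2-(s-a_1)^2.\tag{9}$$
The left side increases from $0$ to $\infty$, and clearing the denominator gives a cubic. Put $w=2L_2-\theta$ and $z=K(s)/w$, and define prices
$$\pi_1(s)=\frac{z+2a_1+s}{3},\qquad \pi_2(s)=\frac{w+2a_2+s}{3}.$$
For $s>b_2$, put $\pi(s)=((b_1+s)/2,\ s)$. These prices depend only on the buyer's own rectangle.

**Lemma 8.** *The function $\pi$ is continuous, and $\pi_j(s')-\pi_j(s)\ge(s'-s)/3$ for $s'\ge s$. For $s\le b_2$, $\pi(s)$ is the upper corner of $Z$ for the path from level $s$ with $\rho\equiv1$.*

In the *clock auction*, a common clock $s$ rises from zero and buyer $i$ faces the prices $\pi^i(s)$. He leaves when neither grade gives him positive utility, which happens at time
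$$\sigma^i(v)=\min\{s\ge0:v\le\pi^i(s)\}.$$
The last remaining buyer chooses a grade at his current prices.

Equivalently, buyer $i$ is offered the prices $\pi^i(s_i)$, where $s_i=\max_{k\ne i}\sigma^k$ and $s_i=0$ if $N=1$. He buys exactly when $\sigma^i>s_i$. The auction is therefore feasible, deterministic, truthful in dominant strategies, and ex post individually rational.

To prove optimality, we charge the seller a shadow cost for serving a buyer. This cost is the midpoint of the buyer's exit time and that of his strongest rival. The winner and the runner-up then have the same shadow cost, and nobody has a higher one. The next lemma shows that posted prices remain optimal under this cost.

**Lemma 9.** *Fix $s\ge0$ and put $\kappa(v)=(s+\sigma(v))/2$. Let $(Q^s,U^s)$ result from posting $\pi(s)$, and let $x^s=\mathbf 1\{\sigma>s\}$. If $(Q,U)$ satisfies (IC), $Q\ge0$, and $x=Q_1+Q_2\le1$, then*
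$$E[v\cdot Q-U-\kappa x]\le E[v\cdot Q^s-U^s-\kappa x^s]-U(a)-\tfrac1{10}E[(\sigma-s)^+(1-x)].$$
*Moreover, $E[v\cdot Q^s-U^s]=E[\sigma x^s]$.*

**Theorem 10.** *Under Assumption 1, the clock auction is optimal among all dominant-strategy mechanisms that satisfy interim (IR). Its profit is*
$$OPT_D=E\Big[\max_i\sigma^i\Big].$$
*Every optimal dominant-strategy mechanism almost surely awards the object to the buyer with the latest exit time, whenever that time is positive.*

## 5. Insights and Discussion of a Particular Example

Let the buyers be identical. An exclusive buyer mechanism is a clock auction with prices $\bar p+se$ for a fixed vector $\bar p$, which encodes the reserve price and the add-on price. Let $OPT_E$ be the supremum of profit in this class. Call the grades *symmetric* if $a_1=a_2$ and $b_1=b_2$.

**Theorem 11.** *Consider $N\ge2$ identical buyers who satisfy Assumption 1. If the grades are symmetric, then $OPT_E=OPT_D=OPT_B$. Otherwise,*
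$$OPT_E<OPT_D<OPT_B.$$
*In the latter case, there is a nonempty open rectangle of types on which the interim winning probability of every Bayesian optimal mechanism is strictly decreasing in one of the two values, up to a null set.*

The symmetric case is known from Alaei et al. (2013) and Haghpanah and Hartline (2015). Theorem 11 shows that any asymmetry allowed by Assumption 1 breaks both equalities.

Table 2 gives the clock prices for $V=[0,2]\times[0,1]$. They are optimal in dominant strategies for every $N$. The add-on price changes by only $0.035$ while both grades are on offer. This suggests why a fixed add-on price can look nearly optimal in computations.

**Table 2.** Clock prices for $V=[0,2]\times[0,1]$, computed from (9).

| $s$ | 0 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $\pi_1$ | 1.081 | 1.170 | 1.270 | 1.380 | 1.500 |
| $\pi_2$ | 0.616 | 0.703 | 0.796 | 0.895 | 1.000 |
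| $\pi_1-\pi_2$ | 0.465 | 0.467 | 0.474 | 0.485 | 0.500 |

Our results do not cover three or more grades, nonuniform densities, or rectangles outside Assumption 1. In particular, they do not cover the numerical instance in Belloni et al. (2010), where every value strictly exceeds its cost. With $a_2>0$, the inequality $\phi_2\le\phi_1$ can fail at the bottom of a column, so that case needs a different certificate.

## Appendix A. Auxiliary Technical Results

Write $\xi^*=K(b_2)/(2L_2)=2(b_2-a_1)+\frac32(b_1-b_2)$. A dot denotes a derivative in $t$. Lemma 12 uses Lemma 3, whose proof is independent of it.

For a regular path and $t\in(s,T)$ with $t\ne b_2$, define a measure $\omega_t$ on the column, row, and chord at time $t$ by
$$\int g\,d\omega_t=\dot p_1\int_{a_2}^{p_1-d}g(p_1,r)\,dr+\dot p_2\int_{a_1}^{p_2+d}g(r,p_2)\,dr+\frac{\dot d}{3}\int_{\lambda_1}^{\lambda_2}g(\gamma_t(\ell))\,d\ell .$$

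**Lemma 12.** *The measures $\omega_t$ are nonnegative, and $\int_s^T\omega_t\,dt$ is Lebesgue measure on $E_T\setminus Z$. For almost every $t$, we have $t(v)=t$ for $\omega_t$-almost every $v$.*

*Proof.* In the first stage, $3\dot d=(\rho-1)\dot\xi_2$. In the second stage before $T$, we have $\dot d>0$ and $\lambda_1\le\lambda_2$. Regularity therefore gives $\omega_t\ge0$.

The column and the row have lengths
$$h_1=\frac{\xi_2+\lambda_1-a_2}{3}\in(0,L_2],\qquad h_2=\frac{\xi_1+\lambda_2-a_1}{3}\in(0,L_1],\tag{10}$$
by Lemma 3. Hence the upper edges of $V$ do not truncate the two polygons that form $E_t$.

For continuous $g$, Leibniz's rule gives $\frac{d}{dt}\int_{E_t}g=\int g\,d\omega_t$. Indeed, the contributions of the two diagonal sides cancel except between $\gamma_t(\lambda_1)$ and $\gamma_t(\lambda_2)$. Thus, for $t_1<t_2$, the nonnegative measure $\int_{t_1}^{t_2}\omega_t\,dt$ has density $\mathbf 1_{E_{t_2}}-\mathbf 1_{E_{t_1}}$.

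Each $E_t$ is the closure of its interior, so $E_{t_1}\subset E_{t_2}$. That measure is therefore Lebesgue measure on $\{t_1<t(v)\le t_2\}$. Taking all rational $t_1,t_2$ proves the last claim. $\square$

**Lemma 13.** *Let $z,w$ be $C^1$ on $(0,b_2]$, with $z(b_2)=\xi^*$ and $w(b_2)=2L_2$. Suppose that, at every $s\in(0,b_2]$,*
$$z'=w',\qquad zz'=s-a_1,\qquad wz'=s-a_2 .$$
*Then the grades are symmetric.*

*Proof.* At $b_2$, the third equation gives $z'=\frac12$. The second then gives $\xi^*=2(b_2-a_1)$, so $b_1=b_2$.

The difference $z-w$ is constant, and $(z-w)z'=a_2-a_1$. If $a_1\ne a_2$, then $z'$ is constant and hence equals $\frac12$. But then $z=2(s-a_1)$, whose derivative is $2$, a contradiction. $\square$

## Appendix B. Proofs of §3

**Proof of Lemma 3.** (i) Suppose that $\lambda_1(b_2)>b_2$. By (4), $\xi_1(b_2)>\xi^*$. Let $t_0<b_2$ be the last first-stage time at which $\lambda_1=\lambda_2$. Then $\xi_1(t_0)\xi_2(t_0)=K(t_0)$. Regularity gives $\rho\le1$ on $(t_0,b_2]$, so on $[t_0,b_2]$,
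$$\xi_1(t)>y(t):=\big(\xi^{*2}-(b_2-a_1)^2+(t-a_1)^2\big)^{1/2}.$$
Write $y_0=y(t_0)$. Since $y'=(t-a_1)/y$, equation (1) gives
$$2L_2<\frac{K(t_0)}{y_0}+\xi^*-y_0.\tag{11}$$

Put $\alpha=a_2-a_1$, $\beta=b_2-a_1$, $\delta=b_1-b_2$, and $\tau=t_0-a_1\in[0,\beta)$. Then
$$L_2=\beta-\alpha,\qquad \xi^*=2\beta+\tfrac32\delta,\qquad K(t_0)=3(\beta+\delta)(\beta-\alpha)+\tau(\tau-\alpha).$$
Expanding, and using $\xi^{*2}-y_0^2=\beta^2-\tau^2$, we obtain
$$y_0(2L_2-\xi^*+y_0)-K(t_0)=(\xi^*-y_0)\Big[\tfrac32\delta+2\alpha-\alpha\,\frac{\xi^*+y_0}{\beta+\tau}\Big].$$
We claim that the bracket is nonnegative.

- If $\alpha\le0$, this follows from $\xi^*\ge2\beta$ and $y_0^2\ge3\beta^2+\tau^2\ge4\tau^2$.
- If $\alpha>0$, use $\xi^*+y_0\le4\beta+3\delta$. The bracket times $\beta+\tau$ is then at least $(\frac32\delta-2\alpha)(\beta-\tau)+3\delta(\tau-\alpha)$. This is nonnegative by Assumption 1, since $\tau-\alpha=t_0-a_2\ge0$.

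This contradicts (11). Hence $T\ge b_2$.

On $[T,\bar T]$, (4) gives $\xi_1=\xi^*+(\lambda_1-b_2)/2$. It follows that $p_1=(b_1+\lambda_1)/2$ and $\xi_1(\bar T)=2L_1$. On that interval $p_2=b_2$ and $p_1-d=b_2+(\lambda_1-b_2)/3$, which gives the form of $E_t$. Finally, $\xi_j\le2L_j$ and $\xi_1\xi_2\ge K(s)\ge3L_1L_2$ imply $\xi_j\ge\frac32L_j$.

(ii) If $v_1-v_2>d(t)$, then $v_1\le p_1(t)$. Strict inequality would put $v$ in an earlier set $E_{t'}$, so $v$ is on the column. The case $v_1-v_2<d(t)$ is the same, and it requires $t\le b_2$ because $p_2$ is constant afterward.

If $v_1-v_2=d(t)$, then $v=\gamma_t(\ell)$ with $\ell\le\max_j\lambda_j$. If $\ell<\min_j\lambda_j$, then $v_j<p_j(t)$ for both $j$, and again $v$ is in an earlier set. So $v$ is on the chord. For $t>T$, part (i) shows that only columns occur. $\square$

**Proof of Lemma 4.** Let $f$ be smooth. For $t\le T$, define
$$I(t)=\lambda_1\int_{\rm column}f-a_2\int_{a_1}^{p_1}f(r,a_2)\,dr+\lambda_2\int_{\rm row}f-a_1\int_{a_2}^{p_2}f(a_1,r)\,dr .$$

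Along the column, $\phi_2$ has slope $k=(\lambda_1-a_2)/h_1$. Equations (3) and (10) give $(3-k)\dot p_1=\dot\lambda_1$. Integration by parts then yields
$$\dot p_1\int_{\rm column}(\phi\cdot\nabla f+3f)=\dot\lambda_1\int_{\rm column}f+\dot p_1\Big[\lambda_1\int_{\rm column}\partial_1f+\lambda_1f(\gamma_t(\lambda_1))-a_2f(p_1,a_2)\Big].$$
This equals the derivative of the first two terms of $I$, plus $\dot d\,\lambda_1f(\gamma_t(\lambda_1))$. In the same way, the row contributes the derivative of the last two terms, minus $\dot d\,\lambda_2f(\gamma_t(\lambda_2))$. The chord contributes
$$\frac{\dot d}3\int_{\lambda_1}^{\lambda_2}(\ell\,e\cdot\nabla f+3f)\,d\ell=\dot d\,\Big[\ell f(\gamma_t(\ell))\Big]_{\lambda_1}^{\lambda_2},$$
which cancels the two extra terms. By Lemma 12,
$$\int_{E_T\setminus Z}(\phi\cdot\nabla f+3f)=I(T)-I(s).$$

On $Z$, $\phi_j=s$ at $v_j=p_j(s)$. Also $\phi_j=a_j$ at $v_j=a_j$, because $3(p_j(s)-a_j)=\xi_j(s)+s-a_j\ge2(s-a_j)$. The divergence theorem gives
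$$\int_Z(\phi\cdot\nabla f+f\operatorname{div}\phi)=I(s).$$

On the rectangle $V\setminus E_T$ we have $\phi=(2v_1-b_1,v_2)$. With $n$ the outward normal,
$$\int_{V\setminus E_T}(\phi\cdot\nabla f+3f)=\int_{\partial V}f\,v\cdot n-I(T).$$

Add the three identities and use $\int_{\partial V}f\,v\cdot n=\int_V(v\cdot\nabla f+2f)$. The result is
$$\int_V(v\cdot\nabla f-f)=\int_V\phi\cdot\nabla f-\int_Z(3-\operatorname{div}\phi)f.$$
Since $\phi$ is bounded, mollification extends this to Lipschitz $f$. Take $f=U-U(a)$. $\square$

**Proof of Lemma 5.** Fix $\ell<b_2$. Let $\mu_j=\min\{\lambda_j,\ell\}$, and let $\hat\xi_j$ be $\xi_j$ stopped when $\lambda_j$ reaches $\ell$. By (3), (10), and Lemma 12, nine times the area of $\{\Lambda\le\ell\}\setminus Z$ is the integral over $[0,T]$ of
$$\begin{aligned}&[2(\mu_1-a_2)+\xi_2]\,d\mu_1+(\mu_1-a_2)\,d\hat\xi_1\\ {}+{}&[2(\mu_2-a_1)+\xi_1]\,d\mu_2+(\mu_2-a_1)\,d\hat\xi_2\\ {}+{}&(\mu_2-\mu_1)(d\xi_1-d\xi_2).\end{aligned}$$
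The three lines come from the columns, rows, and chords. Because $(\mu_j-\ell)(d\hat\xi_j-d\xi_j)=0$, their sum is $dH$, where
$$H=(\mu_1-a_2)^2+(\mu_2-a_1)^2+\xi_2(\mu_1-\ell)+\xi_1(\mu_2-\ell)+(\ell-a_2)\hat\xi_1+(\ell-a_1)\hat\xi_2 .$$
Also,
$$9|Z|=(\xi_1(0)-a_1)(\xi_2(0)-a_2)=H(0)+3L_1L_2-(a_1-a_2)^2.$$
At time $T$, $\mu_j=\ell$ and $\hat\xi_j=3P_j(\ell)-2a_j-\ell$. Therefore
$$9\,|\{\Lambda\le\ell\}|=3L_1L_2+3(\ell-a_2)(P_1(\ell)-a_1)+3(\ell-a_1)(P_2(\ell)-a_2),$$
which is (6).

For $\ell\ge b_2$, $\{\Lambda\le\ell\}=\{v_1\le(b_1+\ell)/2\}$. This agrees with (6), since $P_1(b_2)=(b_1+b_2)/2$ and $P_2(b_2)=b_2$. $\square$

**Proof of Lemma 6.** Let $\mathcal C$ be the closed convex set of $N$-tuples of continuous functions $\rho^i:[0,b_2^i]\to[3^{1-N},3^{N-1}]$, with the uniform norm. Since $\frac13\le G^k\le1$, the right side of (7) defines a map $\Phi:\mathcal C\to\mathcal C$.

The equation for $z$ gives $K(0)\le2L_2z\le K(0)+L_1^2/2$. Hence $\xi_1$ and $\xi_2$ are Lipschitz and bounded away from zero, uniformly over $\mathcal C$. By (2), the functions $\lambda_1$ are equicontinuous on $[0,b_2]$. By (3), the functions $P_j$, and therefore $G$, are uniformly Lipschitz. The Arzelà–Ascoli theorem shows that $\Phi(\mathcal C)$ is relatively compact.

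If $\rho_n\to\rho$, every limit point of $z_n$ solves the equation for $z$, so $z_n\to z$. The paths then converge locally uniformly, and so do the inverses of the strictly increasing functions $\lambda_1$. Hence $P_j$ and $G$ converge, and $\Phi$ is continuous.

Schauder's theorem gives a fixed point. For identical buyers, apply it to the tuples with equal components. Regularity follows from (7), because each $X^i$ is nondecreasing. $\square$

**Proof of Theorem 7.** *Incentives.* By Lemma 5, positive scores have no atoms, and the auction has the stated interim variables. Write $u(t)=\int_0^tX(\lambda_1)\,d\xi_1$. For $v\notin Z$, $t=t(v)$, and every $t'\in[0,\bar T]$, we claim that
$$u(t')-u(t)\ge Q(v)\cdot(\xi(t')-\xi(t)).\tag{12}$$

For the vector $(X(\lambda_1(t)),0)$, this holds because $X(\lambda_1)$ is nondecreasing. By (7), $du=X(\lambda_2)\,d\xi_2$ in the first stage, and afterward $u$ increases while $\xi_2$ is constant. So the inequality also holds for $(0,X(\lambda_2(t)))$ when $t\le b_2$, and hence for convex combinations. In the second stage $\xi_2(t)$ is maximal, so adding a nonnegative second component to $(X(\lambda_1(t)),0)$ preserves the inequality. This proves (12).

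Set $t(v)=0$ on $Z$, so that (8) holds on all of $V$. Put $\zeta(v)=3v-2a-\Lambda(v)e$. Then $\zeta(v)\le\xi(t(v))$, with equality in each coordinate where $Q_j(v)>0$. For $v\notin Z$ and any $v'$, equations (8) and (12) give
$$3(U(v')-U(v))\ge X(\Lambda(v))\big(\Lambda(v')-\Lambda(v)\big)+Q(v)\cdot\big(\zeta(v')-\zeta(v)\big)=3Q(v)\cdot(v'-v).$$
Since $U\ge0$, (IR) holds, and so does (IC) for $v\in Z$.

*Optimality.* By (5), any mechanism that satisfies (IC) and (IR) earns at most
$$E\sum_i\phi^i\cdot q^i\le E\max_i\Lambda^i.$$
In the score auction, $U=0$ on $Z$, the highest positive score wins, and the winner receives only grades with $\phi_j=\Lambda$. Both inequalities are thus equalities. Lemma 5 gives the profit formula.

*Uniqueness.* Let $(\tilde Q,\tilde U)$ be one buyer's interim variables in an optimal mechanism. Equality in the bounds forces $\tilde U(a)=0$ and, almost everywhere:

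- $\tilde U=0$ on the part of $Z$ where $\operatorname{div}\phi<3$;
- $\tilde Q_j=0$ where $\phi_j<\Lambda$;
- $\tilde Q_1+\tilde Q_2=X(\Lambda)$ outside $Z$.

On the part of $Z$ where $\operatorname{div}\phi=3$, both components of $\phi$ are negative almost everywhere. Hence $\tilde Q=Q$ almost everywhere on $Z$, on the columns, and on the rows.

Every type with $v_2<p_2(0)$ lies in $Z$ or on a column. Every type with $v_1<p_1(0)$ lies in $Z$ or on a row. The Lipschitz function $\tilde U-U$ therefore vanishes on the bottom and left edges of $V$. Its derivative in direction $e$ is zero almost everywhere, so it vanishes on $V$. $\square$

## Appendix C. Proofs of §4

**Proof of Lemma 8.** Take the path with $\rho\equiv1$, and let $(z,w)=\xi(s)$. In the first stage $\xi_1-\xi_2$ is constant. With $\theta=2L_2-w$, (1) gives
$$zw=K(s),\qquad (z+\theta)^2-z^2=(b_2-a_1)^2-(s-a_1)^2.$$
This is (9). By the implicit function theorem, $z$ and $w$ are $C^1$ in $s$ on $[0,b_2]$.

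Put $\tau=s-a_1\ge0$ and $\nu=s-a_2\ge0$. Differentiation gives
$$wz'+zw'=\tau+\nu,\qquad (z+\theta)w'-\theta z'=\tau.\tag{13}$$
Hence
$$z'=\frac{\nu z+(\tau+\nu)\theta}{w(z+\theta)+z\theta}\ge0,\qquad w'=\frac{\tau+\theta z'}{z+\theta}\ge0,$$
so $\pi_j'\ge\frac13$. At $s=b_2$, $(z,w)=(\xi^*,2L_2)$ and $\pi=((b_1+b_2)/2,b_2)$. Beyond $b_2$, the slopes are $\frac12$ and $1$. $\square$

**Proof of Lemma 9.** We exhibit a field $\phi$ that satisfies (5) with $Z=\{\sigma\le s\}$ and $\operatorname{div}\phi\le3$ on $Z$. Writing $M=\max_j\phi_j$, it will also satisfy:

(a) $M\le\kappa$ on $Z$;

(b) $M-s\ge\frac35(\sigma-s)$ outside $Z$;

(c) $\phi\cdot Q^s=M$ almost everywhere outside $Z$.

*The case $s\le b_2$.* Use the path from level $s$ with $\rho\equiv1$, which is regular. On $Z$, Lemma 8 gives $\pi_j(s)-v_j\ge\pi_j(s)-\pi_j(\sigma)\ge(s-\sigma)/3$. Thus
$$\phi_j\le\max\{0,\ s-(s-\sigma)/2\}=\kappa,$$
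which is (a).

For (b), let $v\notin Z$, $t=t(v)$, and $\Delta_j=\xi_j(t)-\xi_j(s)$. By (3) and Lemma 3(i), $\Delta_j\le\frac23(\lambda_j-s)$. In the first stage, $\Delta_1=\Delta_2$ and $\Lambda\ge\min_j\lambda_j$. In the second stage, $\Delta_2\le\Delta_1$ and $\Lambda\ge\lambda_1$. In both, $\Delta_j\le\frac23(\Lambda-s)$ for each $j$.

Since $3v-2a-\Lambda e\le\xi(t)$,
$$v_j\le\pi_j(s)+\tfrac13(\Delta_j+\Lambda-s)\le\pi_j(s)+\tfrac59(\Lambda-s)\le\pi_j\big(s+\tfrac53(\Lambda-s)\big).$$
So $\sigma-s\le\frac53(\Lambda-s)$, which is (b).

For (c), note that $d(t)=\pi_1(s)-\pi_2(s)$ in the first stage, and $d(t)$ is larger afterward. Outside $Z$, a type who strictly prefers grade 2 at the prices $\pi(s)$ is therefore on a row. A type who strictly prefers grade 1 is on a column or a chord.

*The case $b_2<s\le b_1$.* Now $Z=\{v\in V:v_1\le\pi_1(s)\}$. Outside $Z$, take $\phi=(2v_1-b_1,v_2)$. On $Z$, take
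$$\phi_1=\max\{a_1,\ s-\tfrac32(\pi_1(s)-v_1)\},\qquad \phi_2=\max\{a_2,\ b_2-\tfrac32(b_2-v_2)\}.$$
The normal component of $\phi$ is continuous across $v_1=\pi_1(s)$ and equals $v\cdot n$ on $\partial V$. The divergence theorem gives (5).

Outside $Z$ we have $M=\phi_1=\sigma$, which gives (b) and (c). On $Z$, the earlier argument gives $\phi_1\le\kappa$. It also gives $\phi_2\le(b_2+\sigma)/2\le\kappa$ when $\sigma\le b_2$. When $\sigma>b_2$, we have $\phi_2\le b_2\le\kappa$.

*The case $s>b_1$.* Here $Z=V$, and the field for level $b_1$ works.

*Conclusion.* By (5),
$$E[v\cdot Q-U-\kappa x]\le E[(M-\kappa)x]-U(a).$$
By (c), the posted prices attain equality. On $Z$ we have $M-\kappa\le0$, and elsewhere $M-\kappa\ge(\sigma-s)/10$. This proves the inequality of the lemma.

We also have $M\le s$ on $Z$ and $M\ge s$ elsewhere. The same argument then shows that posting $\pi(s)$ maximizes $E[v\cdot Q-U-sx]$ subject to (IC) and (IR). The maximum is convex in $s$, has subgradient $-\Pr(\sigma>s)$, and vanishes for $s\ge b_1$. It therefore equals $E(\sigma-s)^+$, which gives the last claim. $\square$

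**Proof of Theorem 10.** Take a dominant-strategy mechanism with profit $\Pi$ and winning probabilities $x^i=q_1^i+q_2^i$. Let $\Pi_*$ and $x_*^i=\mathbf 1\{\sigma^i>s_i\}$ be those of the clock auction. Put $\kappa^i=(\sigma^i+s_i)/2$.

Apply Lemma 9 to buyer $i$, conditional on the rival types, with $s=s_i$. The conditional utility of the lowest type has expectation $U^i(a)\ge0$. Taking expectations and summing gives
$$\Pi\le\Pi_*+E\sum_i\kappa^i(x^i-x_*^i)-\frac1{10}\sum_iE[(\sigma^i-s_i)^+(1-x^i)].$$

Let $\sigma_{(1)}\ge\sigma_{(2)}$ be the two latest exit times, with $\sigma_{(2)}=0$ if $N=1$. Every $\kappa^i$ lies in $[0,(\sigma_{(1)}+\sigma_{(2)})/2]$. The winner of the clock auction attains the upper bound. Ties at positive times have probability zero, and all $\kappa^i$ vanish if $\sigma_{(1)}=0$.

Since $\sum_ix^i\le1$, we get $\sum_i\kappa^i(x^i-x_*^i)\le0$ almost surely. Thus $\Pi\le\Pi_*$, and equality forces $x^i=1$ almost surely on $\{\sigma^i>s_i\}$. The last claim of Lemma 9 gives $\Pi_*=E\max_i\sigma^i$. $\square$

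## Appendix D. Proofs of §5

**Proof of Theorem 11.** *Symmetric grades.* The path with $\rho\equiv1$ has $\xi_1=\xi_2=\sqrt{K(t)}$ and $\lambda_1=\lambda_2=t$, so it satisfies (7). Outside $Z$, its score is a strictly increasing function of $\max\{v_1,v_2\}$, and the winner receives his favorite grade. The exclusive buyer mechanism with $\bar p=p(0)$ has the same allocation almost surely and has $U(a)=0$. It therefore earns $OPT_B$.

For the rest of the proof, the grades are not symmetric.

*The inequality $OPT_D<OPT_B$.* Take identical paths that satisfy (7). By (6), $X=G^{N-1}$ is strictly increasing on $[0,b_1]$. Suppose that $\lambda_1=\lambda_2$ throughout the first stage. Then $\rho\equiv1$, and by (3) the pair $(\xi_1,\xi_2)$ satisfies the hypotheses of Lemma 13. This contradicts asymmetry.

Hence $\lambda_1\ne\lambda_2$, and so $\rho\ne1$, on an open interval of first-stage times. On the corresponding open chords, $(t,\ell)\mapsto\gamma_t(\ell)$ is a $C^1$ diffeomorphism onto an open set. By Lemma 12, $\Lambda=\ell$ almost everywhere on this set. From $3\,dv_j=\dot\xi_j\,dt+d\ell$ and $\dot\xi_1=\rho\dot\xi_2$, we get
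$$\nabla\ell=\frac{3}{\rho-1}\,(-1,\rho).$$
One of the two partial derivatives is negative. By Theorem 7, every optimal mechanism has winning probability $X(\ell)$ almost everywhere on this set. This proves the last claim of the theorem.

In the clock auction, the winning probability is nondecreasing in both values. That auction is therefore not Bayesian optimal, and Theorem 10 gives $OPT_D<OPT_B$.

*The inequality $OPT_E<OPT_D$.* We first show that $OPT_E$ is attained. If some $\bar p_j<a_j$, raise both prices equally until $\min_j(\bar p_j-a_j)=0$. Since $N\ge2$, the second-highest bid falls by the same amount and profit is unchanged. Lowering a price $\bar p_j>b_j$ to $b_j$ also leaves profit unchanged. So we may take $\bar p\in V$, where profit is continuous by dominated convergence.

Suppose that a maximizer earns $OPT_D$, and let $B(v)=\max_j(v_j-\bar p_j)$ be its bid function. By Theorem 10, $\sigma(v)>\sigma(v')>0$ implies $B(v)\ge B(v')$ for almost all pairs. By continuity, this holds for all pairs.

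Fix $s\in(0,b_2)$. If $\sigma(v)=\sigma(v')=s$, comparing $v+\varepsilon e$ with $v'$ and letting $\varepsilon\downarrow0$ gives $B(v)\ge B(v')$. So $B$ is constant on $\{\sigma=s\}$. This set contains $(\pi_1(s),a_2)$, $\pi(s)$, and $(a_1,\pi_2(s))$. Since $\pi_j(s)>a_j$, it follows that
$$\pi_1(s)-\bar p_1=B(\pi(s))=\pi_2(s)-\bar p_2.$$
Thus $z'=w'$ in (13), which gives $zz'=s-a_1$ and $wz'=s-a_2$. Lemma 13 again contradicts asymmetry. $\square$
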